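# How many classifiers must Boosting remember? Doubly logarithmic bounds in the black-box model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In every round, a Boosting algorithm reweights or resamples the data using earlier base classifiers. AdaBoost uses all of them, while Boosting based on Markov resampling uses only the last one. We ask how many must be kept to reach misclassification rate $\varepsilon$. We work in the black-box model with a fixed edge: the weight of an example depends only on its label and on binary predictions of base classifiers, and the base learner is worst case and may depend on its own past.

For every base class of finite VC dimension, $O((\log\log\frac1\varepsilon)^3)$ stored classifiers suffice, with AdaBoost's number of rounds up to a constant factor. Every class of infinite VC dimension requires $\Theta(\log\frac1\varepsilon)$. Our main result is that a double logarithm cannot be avoided. For linear classifiers in $\mathbb R^{21}$, one must store $\Omega(\log\log\frac1\varepsilon/\log\log\log\frac1\varepsilon)$ classifiers, even with randomization, unlimited rounds and an arbitrary aggregation rule. Hence no algorithm of bounded memory is consistent for this class in this model. For the same class, an algorithm that keeps only the most recent classifiers needs $\Theta(\log\frac1\varepsilon)$ of them, whereas a constant number per round is enough if discarded classifiers may be recalled.

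**Keywords:** Boosting; Consistency; Markov resampling; Memory; VC dimension

## 1. Introduction

Boosting turns a learner that is slightly better than guessing into an arbitrarily accurate one. Schapire (1990) gave the first such procedure and showed that its storage can be made polynomial in $\log(1/\varepsilon)$, where $\varepsilon$ is the target misclassification rate. The algorithms of Freund (1995) and Freund and Schapire (1997) use $O(\gamma^{-2}\log(1/\varepsilon))$ base classifiers of edge $\gamma$, and the distribution in each round depends on all earlier ones. Gonen, Lovett, and Moshkovitz (2020) used Freund's algorithm to build learners with bounded memory. For base classes of finite VC dimension, Moran and Yehudayoff (2016) showed that a *finished* vote with constant margin can be thinned to constant size, and Alon, Gonen, Hazan, and Moran (2021) improved the dependence of the number of rounds on $\gamma$. Karbasi and Larsen (2024) and Lyu, Wu, and Yang (2024) studied how far the rounds can be run in parallel. To our knowledge, no earlier black-box algorithm for general VC classes keeps $o(\log(1/\varepsilon))$ classifiers *while it runs*, and no earlier result excludes a constant number.

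Jiang, Zou, Xu, Xu, and Tang (2020) proposed the most economical design possible. In their SVM-Boosting based on Markov resampling (SVM-BM), the training set of round $t$ is generated by a Markov chain whose acceptance probabilities involve only the classifier of round $t-1$. The cost of examining a candidate example therefore does not grow with the ensemble. This raises a question about Boosting in general. Can an algorithm that forgets almost all of its classifiers still turn weak learning into strong learning? If one classifier is too few, how many are needed?

We answer this question, up to a polynomial, in the black-box model of Section 2. The contributions are as follows, with the base class and the edge held fixed.

- For linear classifiers in $\mathbb R^{21}$, an algorithm that stores $k$ classifiers can be held forever at misclassification rate $\exp(-k^{O(k)})$ or more. This happens on separable data, and however small the permitted error of the base learner is (Theorem 1).
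- For every class of finite VC dimension, $O(\log^3T)$ stored classifiers give an exponentially small misclassification rate after $T$ rounds (Theorem 2). So the memory needed for linear classifiers in any fixed dimension $d\ge21$ is $(\log\log(1/\varepsilon))^{\Theta(1)}$.
- For these classes, keeping the most recent classifiers is exponentially worse than choosing which ones to keep (Theorem 3).
- If discarded classifiers may be recalled, a bounded number per round suffices exactly when the VC dimension is finite (Theorem 4).

Section 2 defines the model. Section 3 states the results, and Section 4 gives the two algorithms. Section 5 compares the bounds, Section 6 explains the construction and its scope, and Section 7 concludes. All proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notations and definitions

Let $\rho$ be a probability distribution on $\mathcal Z=\mathcal X\times\{-1,+1\}$, and let $L(f)=\rho\{f(x)\ne y\}$ be the misclassification rate of a classifier $f$. We put $\operatorname{sign}(0)=1$.

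The base class $\mathcal H$ consists of measurable functions from $\mathcal X$ to $\{-1,+1\}$. Its VC dimension is $d$. Its dual VC dimension $d^*$ is the largest $m$ for which some $h_1,\dots,h_m\in\mathcal H$ jointly take all $2^m$ sign patterns on $\mathcal X$. We replace $d$ or $d^*$ by $1$ if it is zero. Each is finite if and only if the other is (Assouad, 1983). For the linear classifiers
$$\mathcal H_d=\{x\mapsto\operatorname{sign}\langle w,x\rangle: w\in\mathbb R^d\},$$
both equal $d$.

Let $0<\gamma<1$. A *base learner of edge $\gamma$* receives a distribution $Q$ that has a bounded density with respect to $\rho$. It returns $h\in\mathcal H$ with $\mathbb E_Q[yh(x)]\ge\gamma$. Equivalently, $Q\{h(x)\ne y\}\le\delta$ with $\delta=(1-\gamma)/2$, and we also say that the learner has *error $\delta$*. It may return any such $h$, and its choice may depend on earlier calls.

In round $t$, a *booster* chooses a set $S_t\subseteq\{1,\dots,t-1\}$ and a nonnegative function $W_t$. It calls the learner on the probability distribution
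$$dQ_t(x,y)=W_t\big(y,(h_u(x))_{u\in S_t}\big)\,d\rho(x,y)\tag{1}$$
and receives $h_t$. After some number $T$ of rounds it outputs
$$\hat f(x)=F(h_1(x),\dots,h_T(x)),\tag{2}$$
where $F$ is arbitrary. All choices may be randomized, and may depend on the joint law of the label and the predictions obtained so far. Our lower bounds use only the forms (1) and (2), so they remain true if the booster is told $\rho$ and the learner.

### 2.2. Window, memory and order

**Definition 1.** A booster has

1. *order $k$* if $|S_t|\le k$ for all $t$;
2. *memory $k$* if it has order $k$ and $S_{t+1}\subseteq S_t\cup\{t\}$ for all $t$;
3. *window $k$* if $S_t=\{u\ge1:t-k\le u<t\}$ for all $t$.

A booster of memory $k$ chooses which classifiers to keep. A discarded classifier cannot be used in (1) again, although it may still take part in the final rule (2).

For given $\mathcal H$ and $\gamma$, let $\operatorname{ord}(\varepsilon)$, $\operatorname{mem}(\varepsilon)$ and $\operatorname{win}(\varepsilon)$ be the least $k$ for which a booster of the corresponding type achieves $L(\hat f)\le\varepsilon$ with probability at least $2/3$, for every $\rho$ and every base learner of edge $\gamma$. The definitions and the usual bound for AdaBoost give
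$$\operatorname{ord}(\varepsilon)\le\operatorname{mem}(\varepsilon)\le\operatorname{win}(\varepsilon)\le\lceil2\gamma^{-2}\ln(1/\varepsilon)\rceil.\tag{3}$$

**Remark 1.** A *cell* of $S_t$ is a set on which $y$ and the predictions $h_u(x)$, $u\in S_t$, take prescribed values. Formula (1) says that the density of $Q_t$ is constant on cells.

Consider a resampling chain that starts from a fresh draw from $\rho$, proposes independent draws from $\rho$, and decides acceptance from the cells of the examples. Given these cells and decisions, each proposal follows $\rho$ conditioned on its cell. Hence every example generated by the chain has a law of the form (1). Markov resampling driven by the binary predictions of the last classifier is the case of window one.

## 3. Consistency and learning rate

We first build the instance behind the main lower bound. Fix $k\ge1$ and $0<\delta<1/2$, and put $q=3k+3$.

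Let $\Theta\subset\mathbb R$ be finite and $s\notin\Theta$. Start at $s$ and move to the right, wrapping around from $+\infty$ to $-\infty$. For $\theta\in\Theta$, let $\operatorname{age}_s(\theta)$ be the number of points of $\Theta$ met before $\theta$. Predecessors and successors in $\Theta$ refer to this cyclic order.

**The tree.** We define a tree of depth $k$ whose nodes are sequences of real numbers. Each node $v$ carries a list $\mathcal I(v)$ of disjoint open intervals. The root is the empty sequence and carries $(0,1)$ and $(2,3)$.

Let $v$ have depth less than $k$. Inside each $I\in\mathcal I(v)$, choose two open intervals and three points in the order
$$U_I<\theta_I^1<\theta_I^2<V_I<\theta_I^3.$$
Let $\Theta(v)$ be the set of all these points. The children of $v$ are the sequences $(v,\theta)$ with $\theta\in\Theta(v)$, and
$$\mathcal I(v,\theta)=\{V_I:I\in\mathcal I(v),\ \theta\ne\theta_I^2\}\cup\{U_I:I\in\mathcal I(v),\ \theta\in I\}.\tag{4}$$
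From parent to child, the list grows by zero or one interval. Therefore $6\le|\Theta(v)|\le q$. There are at most $q^k$ leaves, and each carries at most $k+2$ intervals.

Let $p$ and $a$ be distinct leaves that first differ in coordinate $l$. We write $p\prec a$ if $p_l$ is the predecessor of $a_l$ in $\Theta(a_1,\dots,a_{l-1})$. This relation has cycles.

**The examples.** There is a positive example $(c,s)$ for each leaf $c$ and each midpoint $s$ of an interval in $\mathcal I(c)$. There is one more positive example $z^*$, and one negative example $z^-$. Each leaf $a$ defines a classifier $g_a$ by the following rule.

> **(R)** $g_a$ misclassifies $(c,s)$ if and only if $a\ne c$ and $\operatorname{age}_s(a_l)<\operatorname{age}_s(c_l)$, where $l$ is the first coordinate in which $a$ and $c$ differ. It predicts $-1$ on both $z^*$ and $z^-$.

The age of the $l$-th coordinate of a leaf $c$ is always computed in $\Theta(c_1,\dots,c_{l-1})$.

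**Proposition 1.** *The examples can be placed in $\mathbb R^{21}$ so that every $g_a$ belongs to $\mathcal H_{21}$ and some $g^*\in\mathcal H_{21}$ classifies all examples correctly.*

**The distribution.** Define the depth of a positive example by
$$D(c,s)=\sum_{l=1}^k\operatorname{age}_s(c_l)\,q^{k-l}<q^k,\qquad D(z^*)=q^k.$$
Put $\xi=\delta q^{-(k+1)}$. The distribution $\rho$ gives mass $1/2$ to $z^-$. It spreads the other half over the positive examples in proportion to $\xi^{D(z)}$.

**Proposition 2.** *Let $a$ be a leaf. Let $Q$ be a probability distribution whose density with respect to $\rho$ is a function of $y$ and of $(g_p(x))_{p\prec a}$. Then $Q\{g_a(x)\ne y\}\le\delta$.*

**The learner.** For a leaf $b$ and $1\le l\le k$, the leaf $\operatorname{next}_l(b)$ keeps $b_1,\dots,b_{l-1}$, replaces $b_l$ by its successor, and then follows leftmost children. Put $\operatorname{next}_{k+1}(b)=b$.

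Let $b^0$ be any leaf. In round $t$, the learner tests the candidates $\operatorname{next}_l(b^{t-1})$ in the order $l=k+1,k,\dots,1$. A candidate $a$ passes if $g_a$ has error at most $\delta$ under $Q_t$. The first candidate that passes becomes $b^t$, and the learner returns $g_{b^t}$. If none passes, the learner *gives up* and returns $g^*$ from then on. This is a base learner of error $\delta$.

**Proposition 3.** *Suppose that $S_1,\dots,S_T$ satisfy the condition for memory $k$. Run the learner with any test that, in round $t$, passes every candidate $a$ such that $b^u\prec a$ for all $u\in S_t$. Then the learner does not give up in the first $T$ rounds.*

These propositions give our main result.

**Theorem 1.** *For every $k\ge1$ and $0<\delta<1/2$, there are a finitely supported, linearly separable distribution on $\mathbb R^{21}\times\{-1,+1\}$ and a base learner for $\mathcal H_{21}$ of error $\delta$ with the following property. Every booster of memory $k$, after any number of rounds and for every outcome of its randomness, satisfies*
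$$L(\hat f)\ \ge\ \delta^{(3k+3)^{k+2}}.$$

The obstruction also has a finite-sample form, in which the base learner fits its training set perfectly.

**Corollary 1.** *Let $k,N,T\ge1$, and consider boosters of memory $k$ that run for $T$ rounds. Suppose that in round $t$ the learner receives $N$ examples in place of $Q_t$. They may depend on each other, but each has a law of the form (1) conditionally on $S_t$ and the earlier rounds. There are a separable distribution and a learner for $\mathcal H_{21}$ with zero training error in every round such that, for each such booster, with probability at least $1/2$,*
$$L(\hat f)\ \ge\ \big(2(k+1)NT\big)^{-(3k+3)^{k+2}}.$$

The next theorem shows that a slowly growing memory restores exponential convergence. Below, $C_0$ is the absolute constant of Lemma 1 in Appendix A.

**Theorem 2.** *Let $d^*<\infty$, $T=2^J$ with $J\ge1$, and $0<\beta<1$. Let $K$ be an integer with*
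$$K\ge\gamma^{-2}\max\{64C_0^2d^*J^2,\ 256\ln(1/\beta)\}.$$
*Then Algorithm 1 has memory $JK$. For every $\rho$ and every base learner of edge $\gamma$, with probability at least $1-\beta$, its output satisfies $L(\hat f)\le e^{-\gamma^2T/4}$.*

The last two theorems treat the other notions in Definition 1.

**Theorem 3.** *For every $k\ge1$ and $0<\delta<1/2$, there are a separable distribution and a base learner for $\mathcal H_4$ of error $\delta$ against which every booster of window $k$ has*
$$L(\hat f)\ge\frac{\delta^{k+1}}{4k+4}.$$

**Theorem 4.** *(i) If $d<\infty$, Algorithm 2 has order $O(dd^*\gamma^{-4})$. For every $\varepsilon\in(0,1)$, every $\rho$ and every base learner of edge $\gamma$, it stops with $L(\hat f)\le\varepsilon$ after $O_{\mathcal H,\gamma}(\varepsilon^{-d})$ rounds.*

*(ii) If $d^*\ge k+2$, there are a distribution and a base learner of edge $\gamma$ against which every booster of order $k$ has $L(\hat f)\ge\frac14(1-\gamma^2)^{k+1}$.*

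**Remark 2.** Part (ii) uses independent noisy copies of the label, as in classical lower bounds on the number of rounds (Freund, 1995). That device needs a class whose dimension grows with $k$. For a fixed VC class, part (i) shows that there is no obstruction in any single round. Theorem 1 is of a different kind, since it rests on the impossibility of recalling discarded classifiers.

**Remark 3.** The relation $\prec$ is a lexicographic product of cycles, an idea taken from the bounded time-stamps of Israeli and Li (1993). The proof of Proposition 3 is a pebbling argument in the tradition of Paterson and Hewitt (1970), needed because the learner cannot see what the booster stores. The new ingredient is rule (4). It yields a single distribution under which every dominating time-stamp is an accurate classifier, in a dimension independent of $k$.

## 4. Algorithms

### 4.1. AdaBoost with thinning

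For a list $B$ of classifiers, let $\operatorname{av}(B)$ be their pointwise average.

**Algorithm 1.** Input: $\gamma$, $J$, $K$.

1. Start with empty lists $B_0,\dots,B_J$.
2. For $t=1,\dots,2^J$, do the following.
   - Put $f=\sum_j2^j\operatorname{av}(B_j)$, summing over the nonempty lists.
   - Obtain $h_t$ by calling the learner on $dQ_t\propto e^{-\gamma yf(x)}d\rho$.
   - Let $B$ consist of $K$ copies of $h_t$, and put $j=0$.
   - While $B_j$ is nonempty, *merge*: replace $B$ by $K$ independent uniform draws from the $2K$ entries of $B$ and $B_j$, empty $B_j$, and increase $j$ by one.
   - Put $B_j=B$.
3. Output $\hat f=\operatorname{sign}(\operatorname{av}(B_J))$.

**Remark 4.** The algorithm combines three known tools: the exponential potential of AdaBoost, the thinning of votes by dual VC dimension (Moran & Yehudayoff, 2016), and merge-and-reduce for data streams (Bagchi, Chaudhary, Eppstein, & Goodrich, 2007; Munro & Paterson, 1980).

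It is compatible with Markov resampling. The chain that proposes $(x_*,y_*)\sim\rho$ from $(x,y)$ and accepts with probability $\min\{1,e^{\gamma yf(x)-\gamma y_*f(x_*)}\}$ has stationary law $Q_t$. Each proposal is evaluated by at most $JK$ classifiers. Theorem 2 assumes that the learner achieves edge $\gamma$ under $Q_t$, and we do not bound the chain length needed for this.

### 4.2. Boosting over cells

Put $K=\lceil16C_0^2d^*/\gamma^2\rceil$, $M=\lceil16C_0^2d/\gamma^2\rceil$ and $\varepsilon'=2^{-(K+1)}\varepsilon$. A *heavy cell* is a cell of at most $K$ earlier classifiers whose mass is at least $\varepsilon'$. Write $A(h,C)=\mathbb E_\rho[yh(x)\mid C]$, and extend $A$ linearly to mixtures.

**Algorithm 2.** Call the learner on $\rho$. Then repeat the following steps.

1. Suppose that some mixture $\mu$ of earlier classifiers has $A(\mu,C)\ge\gamma/2$ for every heavy cell $C$. Choose $K$ earlier classifiers, with repetition, whose average is uniformly within $\gamma/4$ of $\int h\,d\mu$. Output their majority vote and stop.
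2. Otherwise choose heavy cells $C_1,\dots,C_M$ such that every earlier classifier has edge less than $3\gamma/4$ under $Q=M^{-1}\sum_i\rho(\cdot\mid C_i)$. Call the learner on $Q$.

Appendix C shows that these choices exist. In step 1, uniformity is needed only almost everywhere. We make no claim about the running time of this algorithm.

## 5. Comparisons

Fix $\mathcal H$ and $\gamma\in(0,1)$, put $\Lambda=\ln(1/\varepsilon)$, and let $\varepsilon\to0$. Theorems 1–4 and inequality (3) give the following bounds.

| Base class | $\operatorname{win}(\varepsilon)$ | $\operatorname{mem}(\varepsilon)$ | $\operatorname{ord}(\varepsilon)$ |
|---|---|---|---|
| Infinite VC dimension | $\Theta(\Lambda)$ | $\Theta(\Lambda)$ | $\Theta(\Lambda)$ |
| Finite VC dimension | $O(\Lambda)$ | $O(\ln^3\Lambda)$ | $O(1)$ |
| $\mathcal H_d$, $d\ge21$ | $\Theta(\Lambda)$ | $\Omega\left(\frac{\ln\Lambda}{\ln\ln\Lambda}\right)$ and $O(\ln^3\Lambda)$ | $O(1)$ |

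For the upper bound on memory, apply Theorem 2 with $\beta=1/3$ and $T$ the least power of two above $4\gamma^{-2}\Lambda$. For the lower bound, Theorem 1 shows that success with memory $k$ requires $(3k+3)^{k+2}\ln(1/\delta)\ge\Lambda$.

The classical algorithms give $O(\Lambda)$ in every entry. The table shows that this is optimal for memory exactly when the VC dimension is infinite. In every other case it can be improved exponentially.

## 6. Discussions and explanations

### 6.1. Why bounded memory fails

The learner in Theorem 1 always misclassifies $z^*$. It can do so because the cell of $z^*$ always contains a much heavier example, which we call a mask, and it is enough to classify the mask correctly. A mask that has been classified correctly is separated from $z^*$ for as long as the responsible classifier is stored. There are finitely many masks, so they must be reused after the booster forgets. Masks also need masks of their own.

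The obvious recursive construction renews all families of masks at the same moment. It doubles the number of families at each level, and its VC dimension grows with $k$. Rule (4) renews the families one at a time, in rotation. Their number then grows by at most one per level, and a single real number $s$ records the renewal times at all levels. This is why a cubic polynomial in three variables can describe the whole instance.

### 6.2. Scope of the lower bounds

The lower bounds apply to the model (1)–(2). They do not cover algorithms that read real-valued scores, weight examples by their coordinates, or keep individual examples between rounds, as the space-bounded learners of Floyd (1989) do. The base learner is worst case, and in Theorem 1 it remembers its previous output.

SVM-BM reads real-valued scores and uses a particular base learner, so our theorems are not statements about that algorithm. They show that its design principle, resampling by a bounded number of stored classifiers, cannot give a general weak-to-strong conversion from binary predictions. Corollary 1 shows that for resampling chains of the kind in Remark 1, the worst-case rate is at best polynomial in the number of examples drawn.

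## 7. Conclusions

In black-box Boosting of linear classifiers in a fixed dimension $d\ge21$, the number of classifiers that must be stored is $(\log\log(1/\varepsilon))^{\Theta(1)}$. The upper bound holds for all VC classes and costs only a constant factor in rounds. The lower bound holds however many rounds are used.

We have not determined the exact power of $\log\log(1/\varepsilon)$, which lies between one and three. It also remains open whether Theorem 1 holds for a base learner whose answer depends on the current distribution alone.

## Appendix A

We use three published results.

**Lemma 1** (Vershynin, 2018, Theorem 8.3.23). *There is an absolute constant $C_0$ with the following property. If $\mathcal G$ is a finite class of $\{-1,+1\}$-valued functions of VC dimension at most $v$, where $v\ge1$, and $\omega_1,\dots,\omega_n$ are i.i.d., then*
$$\mathbb E\max_{g\in\mathcal G}\Big|\frac1n\sum_{i=1}^ng(\omega_i)-\mathbb Eg(\omega_1)\Big|\le C_0\sqrt{v/n}.$$

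Let $\mu$ be a finitely supported distribution on $\mathcal H$, and draw $h'_1,\dots,h'_K$ independently from $\mu$. Lemma 1, applied to the functions $h\mapsto h(x)$ on the support of $\mu$, gives
$$\mathbb E\sup_x\Big|\frac1K\sum_{i=1}^Kh'_i(x)-\int h(x)\,d\mu(h)\Big|\le C_0\sqrt{d^*/K}.\tag{5}$$

**Lemma 2** (McDiarmid, 1989). *Let $G$ be a function of $K$ independent variables, and suppose that changing one variable changes $G$ by at most $c$. Then $\mathbb Ee^{\lambda(G-\mathbb EG)}\le e^{\lambda^2Kc^2/8}$ for all real $\lambda$.*

**Lemma 3** (Haussler, 1995). *Let a class have VC dimension at most $d$, and let $0<r\le1$. If any two members of a subfamily disagree with probability at least $r$, the subfamily has at most $e(d+1)(2e/r)^d$ members.*

## Appendix B

**Proof of Proposition 1.** For $\tau>0$ and a leaf $a$, put
$$\phi(a)=\sum_{l=1}^k\tau^l(a_l,a_l^2,a_l^3)\in\mathbb R^3.$$
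For $s\in\mathbb R$, define the homogeneous cubic polynomial
$$P_s(v)=v_1\,(s^2v_1^2-sv_1v_2+v_2^2-v_1v_3).$$
If $v=(\theta'-\theta,\ \theta'^2-\theta^2,\ \theta'^3-\theta^3)$, then $v_2=v_1(\theta+\theta')$ and $v_2^2-v_1v_3=v_1^2\theta\theta'$. Hence
$$P_s(v)=(\theta'-\theta)^3(s-\theta)(s-\theta').$$
For distinct $s,\theta,\theta'$ this number is nonzero. It is positive exactly when $s<\theta<\theta'$, or $\theta<\theta'<s$, or $\theta'<s<\theta$. These are the cases in which $\theta$ is met before $\theta'$ when one starts from $s$.

Let $(c,s)$ be an example, and let $a\ne c$ first differ from $c$ in coordinate $l$. As $\tau\to0$,
$$\tau^{-l}(\phi(c)-\phi(a))\to(c_l-a_l,\ c_l^2-a_l^2,\ c_l^3-a_l^3).$$
There are finitely many triples $(a,c,s)$. So for a sufficiently small $\tau$, rule (R) says that $g_a$ misclassifies $(c,s)$ exactly when $P_s(\phi(c)-\phi(a))>0$. This also holds for $a=c$, where the value is zero.

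Polynomials of degree at most three in three variables have $20$ coefficients. Represent $(c,s)$ by the coefficients of $u\mapsto-P_s(\phi(c)-u)$. Represent $z^*$ and $z^-$ by the coefficients of the constant $-1$. Append the label to each example as coordinate $21$.

Let $w_a$ list the $20$ monomials evaluated at $\phi(a)$, followed by $0$. Then $\operatorname{sign}\langle w_a,x\rangle$ obeys (R), and $g^*(x)=\operatorname{sign}(x_{21})$ makes no error. ∎

**Proof of Proposition 2.** Let $v$ be an internal node and $m=|\Theta(v)|$. Ages in $\Theta(v)$ do not change when $s$ moves within one of the intervals $U_I$ or $V_I$. Seen from $U_I$, the points $\theta_I^1,\theta_I^2,\theta_I^3$ have ages $0,1,2$. Seen from $V_I$, the point $\theta_I^3$ has age $0$ and $\theta_I^2$ has age $m-1$. Since $m\ge6$, rule (4) gives two facts.

- **(a)** If $E\in\mathcal I(v,\theta)$, then the age of $\theta$ seen from $E$ is at most $m-2$. Moreover, $E\in\mathcal I(v,\theta')$ for every $\theta'$ of smaller age.
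- **(b)** For every $I\in\mathcal I(v)$ and $\theta\in\Theta(v)$, there is $E\in\mathcal I(v,\theta)$ with $E\subset I$ from which $\theta$ has positive age. Take $E=U_I$ if $\theta\in\{\theta_I^2,\theta_I^3\}$, and $E=V_I$ otherwise.

We claim that for every example $z$ misclassified by $g_a$, there is an example $z'=(a,s')$ such that
$$D(z')<D(z),\qquad\text{and every }g_p\text{ with }p\prec a\text{ predicts the same on }z\text{ and }z'.\tag{6}$$

Suppose first that $z=z^*$. Apply (b) along the path from the root to $a$. This gives $z'=(a,s')$ with $\operatorname{age}_{s'}(a_i)\ge1$ for all $i$. The predecessor of a point of positive age has smaller age. So every $g_p$ with $p\prec a$ misclassifies $z'$, as it does $z^*$, and (6) holds.

Now let $z=(c,s)$. Let $l$ be the first coordinate in which $a$ and $c$ differ, so that $\operatorname{age}_s(a_l)<\operatorname{age}_s(c_l)$. Let $E\in\mathcal I(c_1,\dots,c_l)$ be the interval containing $s$. By (a), $E\in\mathcal I(a_1,\dots,a_l)$. Applying (b) from $E$ downwards gives an example $z'=(a,s')$ with
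$$s'\in E,\qquad\operatorname{age}_{s'}(a_i)\ge1\quad\text{for all }i>l.$$
The interval $E$ contains no point of $\Theta(a_1,\dots,a_{i-1})$ for any $i\le l$. Hence $s$ and $s'$ define the same ages at the levels $i\le l$. The base-$q$ expansions of $D(z')$ and $D(z)$ therefore agree in their first $l-1$ digits, and the $l$-th digit of $D(z')$ is smaller. Thus $D(z')<D(z)$.

Let $p\prec a$ first differ from $a$ in coordinate $i$. There are four cases.

- If $i<l$, then $p$ first differs from both $a$ and $c$ in coordinate $i$, and $a_i=c_i$. Rule (R) gives the same prediction on $z$ and $z'$.
- If $i>l$, then $p$ agrees with $a$ up to coordinate $l$, so $g_p$ misclassifies $z$. It also misclassifies $z'$, because $\operatorname{age}_{s'}(a_i)\ge1$.
- If $i=l$ and $\operatorname{age}_s(a_l)\ge1$, then $\operatorname{age}_s(p_l)<\operatorname{age}_s(a_l)<\operatorname{age}_s(c_l)$. So $g_p$ misclassifies both examples.
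- If $i=l$ and $\operatorname{age}_s(a_l)=0$, then $p_l$ has the largest possible age. By (a), this age exceeds that of $c_l$. So $g_p$ classifies both examples correctly.

This proves (6). The density of $Q$ takes the same value at $z$ and $z'$, so $Q(z)\le\xi Q(z')\le\xi$. The number of positive examples is at most $(k+2)q^k+1\le q^{k+1}$, and $g_a$ is correct on $z^-$. The error of $g_a$ is therefore at most $q^{k+1}\xi=\delta$. ∎

**Proof of Proposition 3.** Suppose that the learner first gives up in round $t^*\le T$. For $t<t^*$, let $\ell_t\in\{1,\dots,k+1\}$ be the index of the candidate that passed. Put $\ell_{t^*}=0$.

For $1\le u<t\le t^*$, put
$$\lambda(u,t)=\min\{\ell_{u+1},\dots,\ell_{t-1}\},$$
where the minimum of the empty list is $k+1$. Call $u$ *stale at $t$* if $\lambda(u,t)\le k$ and this minimum is attained at least twice.

If $\lambda(u,t)>l$, then $b^u$ and $b^{t-1}$ share their first $l$ coordinates, so $b^u\prec\operatorname{next}_l(b^{t-1})$. The same relation holds if $\lambda(u,t)<l$ and $u$ is not stale at $t$. In that case coordinate $\lambda(u,t)$ has advanced exactly once, the earlier coordinates have not moved, and $\operatorname{next}_l$ changes none of them. By the assumption on the test:

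> **(∗)** If candidate $l$ fails in round $t$, then $S_t$ contains an index $u$ with $\lambda(u,t)=l$, or an index $u$ that is stale at $t$ and has $\lambda(u,t)<l$.

For $0\le l\le k$, an *$l$-epoch* is an interval of rounds $(t_0,t_1]$ such that:

- $t_0=0$ or $\ell_{t_0}\le l$;
- $\ell_{t_1}\le l$;
- $\ell_t>l$ for $t_0<t<t_1$.

For $t$ in the epoch and $u\in S_t$, we have $\lambda(u,t)>l$ exactly when $u\ge t_0$. Call the epoch *clean* if no $S_t$ with $t$ in the epoch contains an index $u<t_0$ that is stale at $t$.

*Claim. In a clean $l$-epoch $(t_0,t_1]$, some $S_t$ contains at least $k+1-l$ indices $u\ge t_0$.*

We use downward induction on $l$. Candidate $l+1$ fails in round $t_1$. By (∗) and cleanliness, $S_{t_1}$ contains an index $u$ with $\lambda(u,t_1)=l+1$, and thus $u\ge t_0$. For $l=k$ this proves the claim.

Let $l<k$. Split the epoch into $(l+1)$-epochs $(\tau_{i-1},\tau_i]$, where $t_0=\tau_0<\dots<\tau_r=t_1$. The index just found lies in $S_{\tau_r}\cap[t_0,\tau_{r-1})$. Let $i$ be the least index for which $S_{\tau_i}\cap[t_0,\tau_{i-1})$ is nonempty, and choose $u$ in this set. Then $i\ge2$. Discarded indices cannot be recalled, so $u\in S_t$ for every $t\in(\tau_{i-1},\tau_i]$.

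We check that $(\tau_{i-1},\tau_i]$ is clean. Suppose that $u'<\tau_{i-1}$ belongs to $S_t$ and is stale at $t$, for some $t$ in this interval. The outer epoch is clean, so $u'\ge t_0$. Thus $\lambda(u',t)=l+1$, and staleness gives $u'<\tau_{i-2}$. Also $u'\in S_{\tau_{i-1}}$, because it cannot have been recalled. This contradicts the minimality of $i$.

By induction, some $S_t$ with $t\in(\tau_{i-1},\tau_i]$ contains $k-l$ indices that are at least $\tau_{i-1}$. It also contains $u$. This proves the claim.

Finally, $(0,t^*]$ is a clean $0$-epoch. The claim gives $|S_t|\ge k+1$ for some $t$, which contradicts memory $k$. ∎

## Appendix C

**Proof of Theorem 1.** Use the distribution and learner of Section 3, placed in $\mathbb R^{21}$ by Proposition 1. Until the learner gives up, Proposition 2 shows that its test satisfies the assumption of Proposition 3. So it never gives up.

Every $h_t$ then predicts $-1$ on both $z^*$ and $z^-$. These examples have opposite labels, so any rule (2) errs on one of them. Since $\rho(z^*)\le\rho(z^-)$,
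$$L(\hat f)\ge\rho(z^*)\ge\frac{\xi^{q^k}}{2q^{k+1}}\ge\xi^{q^k+1}.$$
As $\delta<1/2$, we have $\xi\ge\delta^{1+(k+1)\log_2q}$. As $k+1=q/3$ and $q\ge6$,
$$(q^k+1)\big(1+(k+1)\log_2q\big)\le q^{k+2}.$$
The stated bound follows. ∎

**Proof of Corollary 1.** Use the same instance with $\delta=1/(2(k+1)NT)$. Let a candidate pass when it makes no error on the $N$ examples. The learner then always has zero training error.

Condition on $S_t$ and the earlier rounds, and suppose that the learner has not given up. The $k+1$ candidates are then fixed. By Proposition 2 and a union bound, a candidate $a$ with $b^u\prec a$ for all $u\in S_t$ fails with probability at most $N\delta$. So with probability at least $1-(k+1)NT\delta=1/2$, no such candidate fails in any round. On this event Proposition 3 applies, and we conclude as in Theorem 1. ∎

**Proof of Theorem 2.** Before round $t$, the nonempty lists correspond to the ones in the binary expansion of $t-1<2^J$. They hold at most $JK$ classifiers, and no discarded classifier is used again. This proves the bound on memory.

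Put $Z(f)=\mathbb E_\rho e^{-\gamma yf(x)}$. Adding $h_t$ to $f$ multiplies $Z$ by
$$\cosh\gamma-\mathbb E_{Q_t}[yh_t(x)]\sinh\gamma\le\cosh\gamma-\gamma\sinh\gamma\le1-\gamma^2/2.$$

A merge replaces two lists of weight $w/2$ by one list of weight $w$. It changes $f$ by at most $w\Delta$ in the supremum norm, where $\Delta$ is the supremum in (5) for the uniform distribution on the $2K$ entries. So it increases $\ln Z$ by at most $\gamma w\Delta$. Index the merges by $i$. The final function $f_T=T\operatorname{av}(B_J)$ satisfies
$$\ln Z(f_T)\le-\gamma^2T/2+\gamma\sum_iw_i\Delta_i.\tag{7}$$

For each $j=1,\dots,J$, there are $T/2^j$ merges of weight $2^j$. Hence $\sum_iw_i=JT$ and $\sum_iw_i^2\le2T^2$.

Condition on everything before merge $i$. By (5), the conditional mean of $\Delta_i$ is at most $\eta=C_0\sqrt{d^*/K}\le\gamma/(8J)$. Changing one draw changes $\Delta_i$ by at most $2/K$. Applying Lemma 2 to the merges in turn gives, for $\lambda>0$,
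$$\mathbb E\exp\Big(\lambda\sum_iw_i(\Delta_i-\eta)\Big)\le\exp(\lambda^2T^2/K).$$
By Markov's inequality with $\lambda=\gamma K/(16T)$, the sum $\sum_iw_i(\Delta_i-\eta)$ exceeds $\gamma T/8$ with probability at most $e^{-\gamma^2K/256}\le\beta$.

Outside this event, $\sum_iw_i\Delta_i\le\gamma T/4$. Then (7) gives $L(\hat f)\le Z(f_T)\le e^{-\gamma^2T/4}$. ∎

**Proof of Theorem 3.** Put $m=2k+1$. For $a\in\mathbb Z_m$, let $g_a\in\mathcal H_4$ have weight vector $(\cos\frac{2\pi a}m,\sin\frac{2\pi a}m,1,0)$.

Consecutive vertices of a regular polygon can be strictly separated from the others by a line. So for every cyclic interval $A\subseteq\mathbb Z_m$, including $\emptyset$ and $\mathbb Z_m$, there is a positive example $z_A$ that $g_a$ misclassifies exactly when $a\in A$. Add a negative example $z^-$ on which all $g_a$ predict $-1$. Let the fourth coordinate be the label, so that $g^*=\operatorname{sign}(x_4)$ makes no error.

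Give $z^-$ mass $1/2$. Spread the other half in proportion to the weights $\delta^{|A|}$ on $z_A$ for $|A|\le k$, and $\delta^{k+1}$ on $z^*=z_{\mathbb Z_m}$. These weights sum to at most $m+1$, so $\rho(z^*)\ge\delta^{k+1}/(4k+4)$.

In round $t$, put $a=t\bmod m$. The learner returns $g_a$ if its error is at most $\delta$, and $g^*$ otherwise. We show by induction that it never returns $g^*$.

By the induction hypothesis, the window contains only classifiers $g_p$ with $p\in P=\{a-k,\dots,a-1\}$. Map each $z_A$ in the support with $a\in A$ to $z_{A\cap P}$. Since $m=2k+1$, the set $A\cap P$ is empty or is an interval ending at $a-1$. The image lies in the same cell as $z_A$, and $g_a$ classifies it correctly.

For each $i\ge1$, an image has at most one preimage whose mass is $\delta^i$ times its own, and it has no other preimages. So the error $e$ of $g_a$ under $Q_t$ satisfies
$$e\le\frac{\delta}{1-\delta}(1-e),$$
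that is, $e\le\delta$. This completes the induction. As before, every rule (2) errs on $z^*$ or on $z^-$. ∎

**Proof of Theorem 4.** (i) In step 1, the required $K$ classifiers exist by (5). Let $\bar h$ be their average. On each of their heavy cells, $y\bar h(x)$ is constant, and its value is at least $\gamma/2-\gamma/4>0$. Their other cells have total mass at most $2^{K+1}\varepsilon'=\varepsilon$. So the output has misclassification rate at most $\varepsilon$.

Suppose that step 1 does not apply. The set of heavy cells is finite and nonempty. By the minimax theorem, there is a distribution $\nu$ on it with $A(h,\nu)<\gamma/2$ for every earlier classifier $h$.

Draw $C_1,\dots,C_M$ independently from $\nu$, and then draw $(x_i,y_i)$ from $\rho(\cdot\mid C_i)$ independently. The functions $(x,y)\mapsto yh(x)$ form a class of VC dimension at most $d$. Jensen's inequality and Lemma 1 give
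$$\mathbb E\max_h\Big|\frac1M\sum_iA(h,C_i)-A(h,\nu)\Big|\le\mathbb E\max_h\Big|\frac1M\sum_iy_ih(x_i)-A(h,\nu)\Big|\le\frac\gamma4.$$
Thus the cells required in step 2 exist. The resulting $Q$ depends on at most $KM=O(dd^*\gamma^{-4})$ classifiers, and its density is at most $1/\varepsilon'$.

Under $Q$, the new classifier has edge at least $\gamma$, and each earlier one has edge less than $3\gamma/4$. So the new classifier disagrees with each earlier one on a set of $Q$-mass greater than $\gamma/8$, and hence of $\rho$-mass greater than $\gamma\varepsilon'/8$. By Lemma 3, the number of rounds is at most $e(d+1)\big(16e/(\gamma\varepsilon')\big)^d$.

(ii) Choose $g_0,\dots,g_{k+1}\in\mathcal H$ that jointly take all sign patterns. There is then a distribution under which $y=g_0(x)$ is uniform, and the variables $yg_i(x)$, $1\le i\le k+1$, have mean $\gamma$ and are independent of each other and of $y$.

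The learner returns the first $g_i$ with $i\ge1$ that has edge at least $\gamma$, and returns $g_0$ if there is none. A distribution of order $k$ built from $g_1,\dots,g_{k+1}$ leaves one of them unused, and that one has edge exactly $\gamma$. So $g_0$ is never returned.

Let $P_\pm$ be the law of $(g_1(x),\dots,g_{k+1}(x))$ given $y=\pm1$. By the Cauchy–Schwarz inequality, every rule (2) satisfies
$$L(\hat f)\ge\frac12\sum_\sigma\min\{P_+(\sigma),P_-(\sigma)\}\ge\frac14\Big(\sum_\sigma\sqrt{P_+(\sigma)P_-(\sigma)}\Big)^2=\frac14(1-\gamma^2)^{k+1}.\qquad∎$$
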